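# REBEL Beyond Coverage: Reinforcement Learning via Regressing on Edited Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from reinforcement learning (RL) to regression usually compete only with policies covered by a fixed data distribution. For long responses, all such policies can be poor. We identify what takes the place of coverage when the data move with the learner. We study KL-penalized REBEL in finite contextual bandits, where the second response of each pair is an *edit* of an on-policy sample by an arbitrary fixed kernel. A set of responses is a *trap* if edits of the best policy on that set rarely leave it. Assuming that each regression has bounded residuals and inverse-polynomial in-distribution error, we prove that after polynomially many rounds the last iterate nearly matches the regularized value of the best policy in the worst trap. Conversely, from a worst-case initial policy, errors of polynomially related size can hold the learner at any trap forever. Coverage is the special case in which the edit ignores its input. For same-prompt edits, the concentrability coefficient can be replaced by the relaxation time of a Metropolis chain, which can be exponentially smaller. This extends to purely on-policy training when the edits preserve the reference policy and the fitted rewards are smooth along them. Finally, the KL penalty is essential. On an $H$-token task that the penalized algorithm solves in $\tilde O(H^6)$ rounds, the unpenalized algorithm can need $2^{\Omega(H/\ln H)}$ rounds at the same regression accuracy.

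## 1 Introduction

Fine-tuning a generative model with RL can be reduced to least squares. REBEL (Gao et al., 2024) draws one response from the current policy and one from a base distribution $\mu$. It then fits their reward difference with a difference of policy log-ratios. If every fit has bounded predictions and in-distribution error $\epsilon$, some iterate competes with any policy $\pi$ up to an error floor of $O(\sqrt{C_{\mu\to\pi}\,\epsilon})$, where $C_{\mu\to\pi}=\max_{x,y}\pi(y|x)/\mu(y|x)$.

This guarantee measures the worth of a fixed source of data. It does not describe a learner that builds on what it has already found. Suppose the reward is the number of correct tokens before the first mistake, divided by the length $H$, and $\mu$ gets each token right with probability $1/2$. Every policy with $C_{\mu\to\pi}\le C$ has reward at most $(\log_2C+2)/H$, although the task is easy to solve one token at a time. Recent analyses either pay for the base model's coverage (Huang et al., 2026) or avoid it through linear structure (Kim et al., 2026; Mousavi-Hosseini and Erdogdu, 2026). We therefore ask: ***how far can regression take a policy when the data move with the learner?***

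Two obstacles arise. The regressor is unconstrained on unseen responses, so it may have spent every past round suppressing the ones the learner needs next. The learner may also drift, so that no response stays in the data long enough to recover. We show that a KL penalty overcomes both. ***The penalty erases old errors, and drifting uses up a finite budget of progress.*** What remains is a combinatorial obstruction, which we call a trap. Our contributions are as follows.

1. **We characterize the error floor by traps.** For any fixed edit kernel, and with bounded residuals, the last iterate of KL-penalized REBEL competes with the best policy in the worst trap (Theorem 1). No coverage, reversibility or linearity is assumed. For worst-case initialization, every trap is a real obstruction, up to a polynomial change in the regression accuracy (Theorem 2).
2. **We replace coverage by conductance.** For same-prompt edits, an inverse conductance of the optimal policy takes over the role of $C_{\mu\to\pi^*}$ (Corollary 1). Under stationarity and smoothness conditions, the edits need not even be sampled (Corollary 2).
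3. **We show that regression amortizes search.** With a small enough penalty, REBEL matches the worst local optimum of its edit kernel (Corollary 3). It also climbs an easy-to-hard curriculum from binary rewards (Corollary 4). Both results allow exponentially bad coverage.
4. **We prove that the penalty is needed.** Without it, valid regressions can delay learning for $2^{\Omega(H/\ln H)}$ rounds under every non-increasing step-size schedule (Theorem 3).

These results are reductions. They bound rounds and regression accuracy, and do not address the computational cost of the regression itself.

## 2 REBEL with Edited Responses

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses, let $\rho$ be the prompt distribution, and let $r(x,y)$ be the reward. We write $\mathbb E_\pi$ and $\mathbb P_\pi$ for expectation and probability under $x\sim\rho$, $y\sim\pi(\cdot|x)$. We also write $\operatorname{osc}g=\max_{x,y,y'}\big(g(x,y)-g(x,y')\big)$.

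Fix a reference policy $\pi_{\rm ref}$ with full support and a penalty $\gamma>0$. Let
$$J(\pi)=\mathbb E_\pi[r],\qquad J_\gamma(\pi)=J(\pi)-\gamma\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$
The maximizer of $J_\gamma$ is $\pi^*\propto\pi_{\rm ref}\,e^{r/\gamma}$, and
$$J_\gamma(\pi^*)-J_\gamma(\pi)=\gamma K(\pi),\qquad K(\pi):=\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).\tag{1}$$

**Edits.** To produce an edited response for $x$, we draw a source prompt $\tilde x\sim W(\cdot|x)$, a draft $\tilde y\sim\pi(\cdot|\tilde x)$, and a revision $y'\sim Q(\cdot|x,\tilde x,\tilde y)$. We denote the law of $y'$ by $(\pi Q)(\cdot|x)$. The kernels $W$ and $Q$ are fixed. We require only that $\tilde x\sim\rho$ whenever $x\sim\rho$. The map $\pi\mapsto\pi Q$ is then linear and monotone, and it preserves $\rho$-averaged mass.

For *same-prompt* edits, $\tilde x=x$ and we write $Q(y'|x,y)$. Examples include resampling a token, regenerating a suffix, and asking a frozen model for a revision. Taking $\tilde x\ne x$ lets the answer to an easier problem serve as a draft for a harder one.

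> **Algorithm 1: REBEL with edited responses**
>
> **Input:** initial policy $\pi_0$, penalty $\gamma$, step size $\eta$, edit kernel.
>
> For $t=0,\dots,T-1$:
> 1. Set $\mu_t=\pi_tQ$ and $r_t=r-\gamma\ln(\pi_t/\pi_{\rm ref})$.
> 2. Collect triples $x\sim\rho$, $y\sim\pi_t(\cdot|x)$, $y'\sim\mu_t(\cdot|x)$, with $y,y'$ independent given $x$.
> 3. Choose $\pi_{t+1}$ to approximately minimize
> $$\mathcal L_t(\pi)=\mathbb E\left(\frac1\eta\left(\ln\frac{\pi(y|x)}{\pi_t(y|x)}-\ln\frac{\pi(y'|x)}{\pi_t(y'|x)}\right)-\big(r_t(x,y)-r_t(x,y')\big)\right)^2.$$

The loss is that of Gao et al. (2024), and $r_t$ is the penalized reward used in their summarization experiments. Only the base distribution changes. Each triple costs one edit and two reward queries. All iterates are assumed to have full support.

## 3 Understanding REBEL as a Search That Forgets

Each update defines an *implied reward*
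$$\hat r_t:=\frac1\eta\ln\frac{\pi_{t+1}}{\pi_t}+\gamma\ln\frac{\pi_t}{\pi_{\rm ref}}.$$
The residual in $\mathcal L_t(\pi_{t+1})$ is the difference of $\hat r_t-r$ between $y$ and $y'$. Let $e_t$ be $(\hat r_t-r)/\gamma$, centered under $\pi_t(\cdot|x)$ for each $x$. Let $h_0$ be $\ln(\pi_0/\pi^*)$, centered under $\pi_0(\cdot|x)$. Put $\alpha=\eta\gamma$.

**Claim 1.** *Define $h_{t+1}=(1-\alpha)h_t+\alpha e_t$. Then for every $t$,*
$$\pi_t\propto\pi^*e^{h_t},\qquad \mathcal L_t(\pi_{t+1})=\gamma^2\big(\mathbb E_{\pi_t}[e_t^2]+\mathbb E_{\mu_t}[e_t^2]\big).$$

The proof is in Appendix A. The claim says that the policy differs from $\pi^*$ by a moving average of regression errors, with a memory of about $1/\alpha$ rounds.

Suppose the policy stays nearly still for several memory lengths. Then its edits stay nearly still too. Every recent error was therefore small on the responses it now produces and on their edits, so $h_t\approx0$ on both. This means that $\pi_t$ is close to $\pi^*$ conditioned on a set that edits rarely leave. If instead the policy keeps moving, we show that $K(\pi_t)$ must fall, and this cannot continue for long.

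## 4 Theoretical Analysis

Fix a range $R\ge\gamma$ with $\operatorname{osc}r\le R$. We allow any initial policy with $\operatorname{osc}\big(\gamma\ln(\pi_0/\pi^*)\big)\le R$, which includes $\pi_0=\pi_{\rm ref}$.

**Assumption 1 (Regression error).** *For all $t<T$, $\ \mathcal L_t(\pi_{t+1})\le\epsilon$ and $\operatorname{osc}(\hat r_t-r)\le R$.*

The first condition is an in-distribution generalization bound. The second says that the residuals are bounded; the proof of Gao et al. (2024) uses a similar bound. Away from the data, the regressor may be wrong by the full range $R$, adversarially and in every round.

**Example 1.** Let $\mathcal F$ be a finite class of $[0,1]$-valued functions containing $r$. In each round, fit $f\in\mathcal F$ to the reward differences of $N$ triples by least squares, and set $\pi_{t+1}\propto\pi_t^{1-\alpha}\pi_{\rm ref}^{\alpha}e^{\eta f}$. Then $\hat r_t=f$ up to a function of $x$, so we may take $R=2$. A function with loss above $\epsilon$ fits all $N$ triples exactly with probability at most $e^{-N\epsilon/4}$. Hence Assumption 1 holds with probability $1-\beta$ for $\epsilon=4\ln(|\mathcal F|T/\beta)/N$.

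**Traps.** A *region* is a family $S=(S_x)_{x\in\mathcal X}$ of response sets with $\pi^*(S_x|x)\ge\frac12e^{-R/\gamma}$ for every $x$. Let $\pi^*_S(\cdot|x)$ be $\pi^*(\cdot|x)$ conditioned on $S_x$. By (1), this is the best policy supported in $S$, and
$$J_\gamma(\pi^*)-J_\gamma(\pi_S^*)=\gamma\,\mathbb E_x\ln\frac1{\pi^*(S_x|x)}.\tag{2}$$

We call a region $S$ a *$p$-trap* if $\mathbb P_{\pi^*_SQ}(y'\notin S_x)\le p$. That is, one edit of the best policy in $S$ leaves $S$ with probability at most $p$. The *trap depth* is
$$\Gamma(p):=\max_{S\text{ a }p\text{-trap}}\big(J_\gamma(\pi^*)-J_\gamma(\pi^*_S)\big).$$
The full space is always a trap, of depth zero. The function $\Gamma$ depends on the problem and the edit kernel, and not on the run of the algorithm.

**Theorem 1.** *Let $p\in(0,1]$, $\Lambda=\ln\frac{4R}{\gamma p}$ and $0<\eta\le\frac1{4R}$. Suppose Assumption 1 holds with*
$$\epsilon\le\frac{\gamma^2p}{800\,\Lambda^2},\qquad T\ge\frac{201\,R\,\Lambda^2}{\eta\,\gamma^2p}.$$
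*Then*
$$J_\gamma(\pi^*)-J_\gamma(\pi_T)\le\Gamma(p)+Rp.$$

The requirements on $\epsilon$ and $T$ involve neither $|\mathcal Y|$ nor any density ratio. In Example 1, with $\eta=1/8$, the total number of reward queries is $\tilde O\big(\ln|\mathcal F|/(\gamma^4p^2)\big)$. We prove the theorem in Appendix B. The next result, proved in Appendix C, shows that $\Gamma$ is the right quantity on every instance.

**Theorem 2.** *Let $p\in(0,1]$, let $S$ be a $p$-trap, and put $\bar R=R+\gamma\ln(2/p)$. There is a policy $\bar\pi$ with $\operatorname{osc}\big(\gamma\ln(\bar\pi/\pi^*)\big)\le\bar R$ and*
$$J_\gamma(\bar\pi)\le J_\gamma(\pi^*_S)+2\bar Rp$$
*such that, for every $\eta$, the constant sequence $\pi_t=\bar\pi$ satisfies Assumption 1 with error $3\bar R^2p$ and range $\bar R$.*

Over worst-case initial policies and regression errors, the long-run suboptimality is therefore the trap depth. The two theorems differ by a factor $O(\Lambda^2\bar R^2/\gamma^2)$ in $\epsilon$, by the slightly larger range, and by $O(\bar Rp)$ in value.

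**Remark 1 (The edits need not be sampled).** Theorem 1 holds for any sequence of policies that satisfies Assumption 1, however it was produced. If the actual base distribution is at least $\pi_tQ/\kappa$ pointwise, its error $\epsilon$ gives error $\kappa\epsilon$ in Assumption 1. More generally, a network trained on-policy enjoys the guarantee whenever its fit happens to extrapolate *one edit* beyond its data. The theorem turns this single step of generalization into arbitrarily many steps of search.

## 5 Applications

The corollaries below assume the conditions of Theorem 1 and are proved in Appendix D. Each follows by bounding $\Gamma(p)$.

### 5.1 Conductance Replaces Coverage

For same-prompt edits, define
$$C_Q:=\max_x\ \max_{\emptyset\ne U\subsetneq\mathcal Y}\ \frac{\pi^*(U|x)\,\pi^*(U^c|x)}{\sum_{y\in U,\,y'\notin U}\pi^*(y|x)\,Q(y'|x,y)}.$$
If $Q(\cdot|x,y)=\mu(\cdot|x)$ ignores the draft, then $C_Q=C_{\mu\to\pi^*}$ exactly. So the usual concentrability coefficient is the inverse conductance of one particular edit.

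**Corollary 1.** *For same-prompt edits, the following hold.*

*(a) $J_\gamma(\pi^*)-J_\gamma(\pi_T)\le(3C_Q+1)Rp$.*

*(b) If, for every $x$, the Metropolis–Hastings chain with proposal $Q$ and target $\pi^*(\cdot|x)$ has spectral gap at least $\lambda$, then $C_Q\le1/\lambda$.*

*(c) If $Q(\cdot|x,y)=\mu(\cdot|x)$, then $J_\gamma(\pi)-J_\gamma(\pi_T)\le3\bar R\,C_{\mu\to\pi}\,p$ for every policy $\pi$, with $\bar R$ as in Theorem 2.*

Part (c) is a last-iterate, regularized form of the guarantee of Gao et al. (2024). In that special case their requirements on $\epsilon$ and $T$ are polynomially milder than ours. Parts (a) and (b) can be exponentially stronger than any coverage bound.

For example, let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$, let $r(y)=\frac1H\sum_iy_i$ and $\gamma=1/H$, and let $Q$ resample one random bit. The Metropolis chain is a product chain with gap at least $1/(2H)$. Thus $C_Q\le2H$, whereas $C_{\pi_{\rm ref}\to\pi^*}=(2e/(1+e))^H$.

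**Corollary 2 (Purely on-policy training).** *Start from $\pi_0=\pi_{\rm ref}$ and draw both responses from $\pi_t$, with on-policy loss at most $\epsilon_{\rm on}$ and $\operatorname{osc}(\hat r_t-r)\le R$. Let $Q$ be any same-prompt kernel with $\pi_{\rm ref}Q=\pi_{\rm ref}$. Suppose that, for all $t$,*
$$|\hat r_t(x,y)-\hat r_t(x,y')|\le b\gamma\quad\text{whenever }Q(y'|x,y)>0.$$
*Then Theorem 1 and Corollary 1 apply to $Q$ with $\epsilon=e^b\epsilon_{\rm on}$.*

Here $Q$ appears only in the analysis. The learner benefits from a Markov chain that it never runs.

### 5.2 Local Search and Curricula

Let $L=\max_{x,y}\ln(1/\pi_{\rm ref}(y|x))$. For a model whose token probabilities are bounded below, $L$ is linear in the response length. The next two results concern the unregularized reward and allow irreversible edits.

**Corollary 3 (Local search).** *Consider same-prompt edits and target values $v(x)\le\max_yr(x,y)$. Suppose that editing any $y$ with $r(x,y)<v(x)$ raises its reward by at least $\delta$ with probability at least $q$. If $\gamma\le\delta/(L+1)$, then*
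$$J(\pi_T)\ge\mathbb E_x[v(x)]-\gamma L-3Rp/q.$$

As an instance, let the reward be the length of the longest valid prefix divided by $H$. Suppose that after every valid proper prefix, $\pi_{\rm ref}$ emits a valid token with probability at least $1/C_{\rm tok}$. Let the edit pick $i\in\{1,\dots,H\}$ uniformly, keep the first $i-1$ tokens, and regenerate the rest from $\pi_{\rm ref}$. Then $v=1$, $\delta=1/H$ and $q=1/(HC_{\rm tok})$. The cost is polynomial in $H$, $L$ and $C_{\rm tok}$, while sequence-level coverage can be $C_{\rm tok}^H$.

**Corollary 4 (Curricula).** *Let $r\in\{0,1\}$, and split the prompts into levels $\mathcal X_1,\dots,\mathcal X_H$ of equal probability. Suppose $W$ maps $\rho(\cdot|\mathcal X_j)$ to $\rho(\cdot|\mathcal X_{j-1})$, where $\mathcal X_0:=\mathcal X_H$. Suppose the edit is correct with probability at least $q$ whenever $x\in\mathcal X_1$ or the draft is correct for $\tilde x$. If $\gamma\le1/(L+1)$, then*
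$$J(\pi_T)\ge1-\gamma L-(2H/q+R)\,p.$$

For instance, let the answer at level $j$ be a secret string of $j$ bits, padded with zeros, that extends the secret at level $j-1$. An edit guesses the new bit, so $q=1/2$. Searching on the last prompt alone takes $\Omega(2^H)$ reward queries. A single run of Algorithm 1 on all levels needs only polynomially many rounds, with no schedule over the levels.

### 5.3 Removing the KL Penalty

Consider the *prefix task*. It has one prompt, $\mathcal Y=\{0,1\}^H$, and uniform $\pi_0=\pi_{\rm ref}$. The reward is $r(y)=\ell(y)/H$, where $\ell(y)$ is the number of leading ones. The edit is the suffix regeneration described above.

Apply Corollary 3 with $R=2$, $\eta=1/8$, $\gamma=1/(2H^2)$ and $p=1/(24H^2)$. It shows that an accuracy $\epsilon=\Theta(H^{-6}/\ln^2H)$ gives $J(\pi_T)\ge1-1/H$ after $O(H^6\ln^2H)$ rounds.

**Theorem 3.** *Run Algorithm 1 on the prefix task with $\gamma=0$ and any positive, non-increasing step sizes $\eta_t$. For every integer $m\ge1$, there are iterates that satisfy Assumption 1 with $R=2$ and $\epsilon=20\cdot2^{-m}$, and for which*
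$$J(\pi_t)\le\frac{m\,(\log_2(t+1)+1)}{H}+2^{1-m}\qquad\text{for all }t.$$

Matching the accuracy above takes $m=O(\ln H)$. Reaching reward $1/2$ then needs $2^{\Omega(H/\ln H)}$ rounds. The proof, in Appendix E, uses the absence of forgetting: a response that was underestimated for $t$ rounds needs at least $t$ more rounds to recover.

## 6 Related Work

**Reductions to Regression.** Guarantees for CPI, PSDP, NPG and REBEL use a given distribution that covers the comparator (Kakade and Langford, 2002; Bagnell et al., 2003; Agarwal et al., 2021; Gao et al., 2024). Optimistic methods instead gather their own data, at a cost set by feature dimension or coverability (Agarwal et al., 2020; Xie et al., 2025). Our bounds use neither quantity. The moving average in Claim 1 is familiar from regularized value iteration (Vieillard et al., 2020). The additive accumulation over levels in Corollary 4 follows the pattern of PSDP and of reverse curricula (Florensa et al., 2017).

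**Coverage in Post-Training.** Foster et al. (2025) show that coverage controls the cost of exploration under sampling access to the base model. Huang et al. (2026) prove that on-policy REBEL and related methods, with softmax linear policies, have complexity polynomial in the base model's coverage. They emphasize regularizing toward the latest policy. Theorem 3 shows that, under general regression errors, a fixed reference can also matter once the goal lies beyond that coverage.

Kim et al. (2026) show that coverage improves during on-policy training once the batch size passes a coverage threshold. In the linear case they remove that threshold by optimal design. Mousavi-Hosseini and Erdogdu (2026) use process rewards to pass the base-model barrier for linear autoregressive models with a margin. To our knowledge, no earlier work characterizes the error floor of a regression-based method whose base distribution is an arbitrary fixed edit of the learner.

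**Sampling and Search.** Conductance and level-set arguments come from the theory of Markov chains (Sinclair and Jerrum, 1989). Liu (1996) showed that the independence sampler has spectral gap $1/C_{\mu\to\pi^*}$, which motivates Section 5.1. Lemma 1 is a perturbed, discrete version of entropy dissipation for birth–death dynamics (Lu et al., 2019). Liu et al. (2024) use a finite entropy budget to show that slowly mixing chains become locally stationary. We borrow that idea for a process in which the chain is never run and the errors are adversarial.

Suffix-resampling chains have been used at inference time (Faria et al., 2024; Karan and Du, 2025). Corollary 3 parallels the level-based analysis of evolutionary algorithms (Corus et al., 2018), where the prefix task is known as LeadingOnes. The compounding delays in Theorem 3 resemble those found for exact softmax policy gradient by Li et al. (2021).

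## 7 Conclusion and Future Work

With bounded residuals and a fixed edit kernel, the worst-case error floor of KL-penalized REBEL is the depth of its traps, up to a polynomial change in accuracy. Coverage, conductance, local search and curricula give four ways to bound that depth.

Several questions remain. Theorem 2 chooses the initial policy, and a run from $\pi_{\rm ref}$ may avoid some traps, especially if $\gamma$ is annealed. Our kernel is fixed, so self-revision by the model being trained is not covered. The polynomial gap between Theorems 1 and 2 is open. Finally, Lemma 1 relies on a fixed reward, so intransitive preferences need a different argument.

## A Proof of Claim 1

By the definition of $\hat r_t$, up to functions of $x$ alone,
$$\ln\pi_{t+1}=(1-\alpha)\ln\pi_t+\alpha\ln\pi_{\rm ref}+\eta\hat r_t=(1-\alpha)\ln\pi_t+\alpha\ln\pi^*+\alpha e_t.$$
The first statement follows by induction.

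The residual in $\mathcal L_t(\pi_{t+1})$ equals $\gamma\big(e_t(x,y)-e_t(x,y')\big)$. Given $x$, the two terms are independent and the first has mean zero. The cross term therefore vanishes, which gives the second statement. ∎

## B Proof of Theorem 1

Write $B=R/\gamma\ge1$, $\bar\epsilon=\epsilon/\gamma^2$ and $K_t=K(\pi_t)$. Then $\alpha\le\alpha B=\eta R\le1/4$ and $\Lambda=\ln(4B/p)\ge1$.

The functions $h_0$ and $e_t$ are centered and have oscillation at most $B$. Since $h_t$ is a convex combination of them,
$$|h_t|\le B,\qquad\operatorname{osc}h_t\le B,\qquad\pi_t\le e^B\pi^*,\qquad0\le K_t\le B.$$
By Claim 1 and Assumption 1,
$$\mathbb E_{\pi_t}[e_t^2]+\mathbb E_{\mu_t}[e_t^2]\le\bar\epsilon.\tag{3}$$

The first lemma shows that movement must be paid for by progress.

**Lemma 1.** *For every $t<T$,*
$$\mathbb E_x\sum_y\Big(\sqrt{\pi_{t+1}(y|x)}-\sqrt{\pi_t(y|x)}\Big)^2\le\frac\alpha2(K_t-K_{t+1})+\alpha^2\bar\epsilon.$$

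*Proof.* Fix $x$ and drop it from the notation. Let $d=e_t-h_t$, and define $\pi^u\propto\pi^*e^{h_t+ud}$ for $u\in[0,\alpha]$. This path runs from $\pi_t$ to $\pi_{t+1}$, and $\frac{\partial}{\partial u}\ln\pi^u=d-\mathbb E_{\pi^u}[d]$.

Since $h_t+ud=e_t-(1-u)d$,
$$\frac{\partial}{\partial u}\mathrm{KL}(\pi^u\|\pi^*)=\mathrm{Cov}_{\pi^u}(d,e_t)-(1-u)\mathrm{Var}_{\pi^u}(d)\le\mathrm{Var}_{\pi^u}(e_t)-\tfrac12\mathrm{Var}_{\pi^u}(d).$$
The inequality uses $\mathrm{Cov}(d,e_t)\le\mathrm{Var}(e_t)+\frac14\mathrm{Var}(d)$ and $u\le1/4$.

Also $\operatorname{osc}d\le2B$, so $\pi^u\le e^{2\alpha B}\pi_t\le2\pi_t$. Hence $\mathrm{Var}_{\pi^u}(e_t)\le2\mathbb E_{\pi_t}[e_t^2]$. Integrating over $u$ gives
$$V:=\int_0^\alpha\mathrm{Var}_{\pi^u}(d)\,\mathrm du\le2\big(\mathrm{KL}(\pi_t\|\pi^*)-\mathrm{KL}(\pi_{t+1}\|\pi^*)\big)+4\alpha\,\mathbb E_{\pi_t}[e_t^2].$$

Finally, $\frac\partial{\partial u}\sqrt{\pi^u}=\frac12\sqrt{\pi^u}\,(d-\mathbb E_{\pi^u}[d])$. By Cauchy–Schwarz, $\sum_y(\sqrt{\pi_{t+1}}-\sqrt{\pi_t})^2\le\alpha V/4$. Averaging over $x$ and using (3) finishes the proof. ∎

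Set the window length to $n=\lceil\alpha^{-1}\ln(2B/p)\rceil$. Then $n\alpha\le\Lambda$ and $(1-\alpha)^nB\le p/2$. The second lemma shows that a window without progress makes $h_t$ small on the policy and on its edits.

**Lemma 2.** *Let $n\le t\le T$ and $\zeta=6\Lambda\max\{K_{t-n}-K_t,0\}+20\Lambda^2\bar\epsilon$. Then*
$$\mathbb P_{\pi_t}(|h_t|>1)\le\zeta,\qquad\mathbb P_{\mu_t}(|h_t|>1)\le\zeta,\qquad\mathbb E_{\pi_t}\big[\min\{h_t^2,B\}\big]\le B\zeta+p^2/2.$$

*Proof.* Let $I=\{t-n,\dots,t-1\}$, and define
$$G_x=\{y:\ \pi_t(y|x)\le2\pi_s(y|x)\text{ for all }s\in I\}.$$
If $y\notin G_x$, then some $s\in I$ has $\sqrt{\pi_t}-\sqrt{\pi_s}\ge(1-2^{-1/2})\sqrt{\pi_t}$ at $(x,y)$. We have $(1-2^{-1/2})^2\ge1/12$. The triangle and Cauchy–Schwarz inequalities then give
$$\pi_t(y|x)\le12n\sum_{s\in I}\Big(\sqrt{\pi_{s+1}(y|x)}-\sqrt{\pi_s(y|x)}\Big)^2.$$
Sum over $y\notin G_x$, average over $x$, and telescope Lemma 1. This yields
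$$\nu:=\mathbb P_{\pi_t}(y\notin G_x)\le6n\alpha(K_{t-n}-K_t)+12n^2\alpha^2\bar\epsilon.$$
In particular, $\nu+8\bar\epsilon\le\zeta$.

Let $\sigma(y|x)=\pi_t(y|x)\mathbf 1\{y\in G_x\}$, and extend the notation $\mathbb E_\sigma$ to such sub-probability kernels. For every $s\in I$ we have $\sigma\le2\pi_s$, and hence $\sigma Q\le2\mu_s$. The remainders $\pi_t-\sigma$ and $\mu_t-\sigma Q$ are nonnegative, and each has $\rho$-averaged mass $\nu$.

Unroll Claim 1 over the window:
$$h_t=(1-\alpha)^nh_{t-n}+w,\qquad w=\sum_{s\in I}a_se_s,\qquad a_s=\alpha(1-\alpha)^{t-1-s}.$$
Thus $|h_t-w|\le p/2\le1/2$. Since $\sum_sa_s\le1$, we also have $w^2\le\sum_sa_se_s^2$. By (3),
$$\mathbb E_\sigma[w^2]+\mathbb E_{\sigma Q}[w^2]\le2\sum_{s\in I}a_s\big(\mathbb E_{\pi_s}[e_s^2]+\mathbb E_{\mu_s}[e_s^2]\big)\le2\bar\epsilon.$$

The event $|h_t|>1$ implies $|w|>1/2$. By Markov's inequality, both probabilities in the lemma are at most $\nu+8\bar\epsilon\le\zeta$.

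Lastly, $h_t^2\le2w^2+p^2/2$. Hence
$$\mathbb E_{\pi_t}[\min\{h_t^2,B\}]\le B\nu+4\bar\epsilon+p^2/2\le B\zeta+p^2/2.\qquad∎$$

The third lemma extracts a trap from these bounds.

**Lemma 3.** *Let $\pi\propto\pi^*e^h$ with $|h|\le B$ and $\operatorname{osc}h\le B$. Suppose $\mathbb P_\pi(|h|>1)\le\zeta$ and $\mathbb P_{\pi Q}(|h|>1)\le\zeta$. Then there is a $17\zeta$-trap $S$ with*
$$K(\pi)\le\mathbb E_x\ln\frac1{\pi^*(S_x|x)}+\mathbb E_\pi\big[\min\{h^2,B\}\big]+2B\zeta.$$

*Proof.* Call $x$ *regular* if $\pi(|h|>1\,|\,x)\le1/2$. Irregular prompts have probability at most $2\zeta$. Set $S_x=\{y:h(x,y)\ge-1\}$ for regular $x$, and $S_x=\mathcal Y$ otherwise. For regular $x$ we have $\pi^*(S_x|x)\ge e^{-B}\pi(S_x|x)\ge e^{-B}/2$, so $S$ is a region.

*Escape probability.* For regular $x$, let
$$A_x=\sum_{y\in S_x}\pi(y|x)e^{-h(x,y)}\ge\frac1{2e}.$$
On $S_x$ we have $\pi^*_S=\pi e^{-h}/A_x\le2e^2\pi$. The source prompt has law $\rho$, so it is irregular with probability at most $2\zeta$. Moreover, $y'\notin S_x$ implies $h(x,y')<-1$. Therefore
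$$\mathbb P_{\pi^*_SQ}(y'\notin S_x)\le2\zeta+2e^2\,\mathbb P_{\pi Q}(h<-1)\le17\zeta.$$

*Value.* Fix a regular $x$, drop it from the notation, and let $Z=\sum_y\pi^*(y)e^{h(y)}$. Then $\mathrm{KL}(\pi\|\pi^*)=\mathbb E_\pi[h]-\ln Z$ and $A=\pi^*(S)/Z$. Using $\ln A\le A-1$,
$$\mathrm{KL}(\pi\|\pi^*)-\ln\frac1{\pi^*(S)}=\mathbb E_\pi[h]+\ln A\le\mathbb E_\pi\big[h-1+e^{-h}\mathbf 1\{h\ge-1\}\big].$$
The integrand is negative for $h<-1$, at most $h^2$ for $|h|\le1$, and at most $h$ for $h>1$. In every case it is at most $\min\{h^2,B\}$.

For irregular $x$, use $\mathrm{KL}(\pi\|\pi^*)\le B$. Averaging over $x$ completes the proof. ∎

**Proof of Theorem 1.** Put $\theta=p/(200\Lambda)$ and $K^\circ=\Gamma(p)/\gamma+Bp$. Let $n\le t\le T$, and suppose that $K_{t-n}-K_t<\theta$. Since $\bar\epsilon\le p/(800\Lambda^2)$, Lemma 2 holds with
$$\zeta\le\frac{6p}{200}+\frac{20p}{800}\le\frac p{17}.$$
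Lemma 3 then gives a $p$-trap. By (2),
$$K_t\le\Gamma(p)/\gamma+3B\zeta+p^2/2\le K^\circ.$$
We have shown that $K_t>K^\circ$ implies $K_{t-n}\ge K_t+\theta$.

Let $j=\lceil B/\theta\rceil\le201\Lambda B/p$. Then
$$jn\le\frac{201\Lambda^2B}{\alpha p}=\frac{201R\Lambda^2}{\eta\gamma^2p}\le T.$$
If $K_T>K^\circ$, applying the implication $j$ times gives $K_{T-jn}>K^\circ+j\theta>B$, which is impossible. Hence $K_T\le K^\circ$. Multiplying by $\gamma$ and using (1) proves the theorem. ∎

## C Proof of Theorem 2

Define
$$\bar\pi(y|x)=\frac{\pi^*(y|x)\exp\big(-(\bar R/\gamma)\mathbf 1\{y\notin S_x\}\big)}{Z_x},$$
where $Z_x$ is the normalizer. Since $S$ is a region, $e^{-\bar R/\gamma}=\frac p2e^{-R/\gamma}\le p\,\pi^*(S_x|x)$. It follows that
$$\pi^*(S_x|x)\le Z_x\le(1+p)\,\pi^*(S_x|x),\qquad\bar\pi(S_x^c|x)\le p,\qquad\bar\pi\le\pi^*_S\text{ on }S.\tag{4}$$

For the constant sequence, $\hat r_t-r$ equals $-\bar R\,\mathbf 1\{y\notin S_x\}$ up to a function of $x$. This gives the required oscillation bounds.

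The residual vanishes unless $y$ or $y'$ lies outside $S_x$. By (4), the first event has probability at most $p$. For the second, the draft lies outside $S$ with probability at most $p$, and drafts inside $S$ contribute at most the escape probability $p$. Hence the loss is at most $3\bar R^2p$.

Finally, by (4),
$$\gamma K(\bar\pi)=-\bar R\,\mathbb P_{\bar\pi}(y\notin S_x)-\gamma\,\mathbb E_x\ln Z_x\ge\gamma\,\mathbb E_x\ln\frac1{\pi^*(S_x|x)}-\bar Rp-\gamma p.$$
Equations (1) and (2), with $\gamma\le\bar R$, give the bound on $J_\gamma(\bar\pi)$. ∎

## D Proofs of the Corollaries

Throughout, $S$ is a $p$-trap that attains $\Gamma(p)$. Theorem 1 then reads
$$J_\gamma(\pi_T)\ge J_\gamma(\pi^*_S)-Rp.\tag{5}$$

**Corollary 1.** (a) By the definition of $C_Q$, the mass $\pi^*(S_x^c|x)$ is at most $C_Q$ times the escape probability at $x$. Hence $\mathbb E_x\pi^*(S_x^c|x)\le C_Qp$.

Let $u=\ln(1/\pi^*(S_x|x))$, so that $u\le R/\gamma+\ln2$. The inequality $u\le(1+u)(1-e^{-u})$ gives $\gamma u\le3R\,\pi^*(S_x^c|x)$. By (2), $\Gamma(p)\le3RC_Qp$.

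(b) Fix $x$, and let $P$ be the Metropolis–Hastings kernel. It is reversible for $\pi^*$ and satisfies $P\le Q$ off the diagonal. The Poincaré inequality for the indicator of $U$ gives
$$\lambda\,\pi^*(U)\pi^*(U^c)\le\sum_{y\in U,\,y'\notin U}\pi^*(y)P(y'|y)\le\sum_{y\in U,\,y'\notin U}\pi^*(y)Q(y'|y).$$

(c) Here $\mathbb P_\mu(y\notin S_x)\le p$, so $\mathbb P_\pi(y\notin S_x)\le C_{\mu\to\pi}p$. Take $\bar\pi$ from Appendix C. Expanding $\mathbb E_x\mathrm{KL}(\pi\|\bar\pi)\ge0$ and using (4),
$$\Gamma(p)=\gamma\,\mathbb E_x\ln\frac1{\pi^*(S_x|x)}\le\gamma K(\pi)+\bar R\,C_{\mu\to\pi}p+\gamma p.$$
Now apply Theorem 1, using $C_{\mu\to\pi}\ge1$ and $\gamma\le R\le\bar R$. ∎

**Corollary 2.** Let $g_t=\ln(\pi_t/\pi_{\rm ref})$. Then $g_0=0$ and $g_{t+1}=(1-\alpha)g_t+\alpha\hat r_t/\gamma$. By induction, $g_t$ changes by at most $b$ along every possible edit. Dropping $x$,
$$(\pi_tQ)(y')=\sum_y\pi_{\rm ref}(y)Q(y'|y)e^{g_t(y)}\le e^{b+g_t(y')}\pi_{\rm ref}(y')=e^b\pi_t(y').$$
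The loss with $y'\sim\pi_tQ$ is therefore at most $e^b\epsilon_{\rm on}$. ∎

For the last two corollaries, let $M_x=\max_{y\in S_x}r(x,y)$. Compare $\pi^*_S$ with the deterministic policy that attains $M_x$, and use (5) together with $J\ge J_\gamma$. This gives
$$J(\pi_T)\ge\mathbb E_x[M_x]-\gamma L-Rp.\tag{6}$$
Moreover, if $\gamma\le\delta/(L+1)$, then
$$\pi^*_S\big(r\le M_x-\delta\,\big|\,x\big)\le\frac{e^{(M_x-\delta)/\gamma}}{e^{-L}e^{M_x/\gamma}}\le\frac12.\tag{7}$$

**Corollary 3.** Suppose $M_x<v(x)$. By (7), a draft from $\pi^*_S$ has reward in $(M_x-\delta,M_x]$ with probability at least $1/2$. With conditional probability at least $q$, its edit has reward above $M_x$ and so leaves $S_x$.

Since $S$ is a $p$-trap, $\mathbb P(M_x<v(x))\le2p/q$. Hence $\mathbb E_x[M_x]\ge\mathbb E_x[v(x)]-2Rp/q$, and (6) finishes the proof. ∎

**Corollary 4.** Let $u_j=\mathbb P(M_x=0\mid x\in\mathcal X_j)$. Let $p_j$ be the escape probability given $x\in\mathcal X_j$, so that $\sum_jp_j\le Hp$.

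A correct edit leaves $S_x$ whenever $M_x=0$. Thus $p_1\ge qu_1$. For $j\ge2$, applying (7) at the source prompt with $\delta=1$ gives
$$p_j\ge\frac q2\,\mathbb P(M_{\tilde x}=1,\ M_x=0\mid x\in\mathcal X_j)\ge\frac q2(u_j-u_{j-1}).$$
Summing these inequalities shows that $u_j\le2Hp/q$ for every $j$. Now apply (6). ∎

## E Proof of Theorem 3

Let $k_t=\lfloor\log_2(t+1)\rfloor$. Define the iterates by $\pi_{t+1}\propto\pi_te^{\eta_tf_t}$, where
$$f_t(y)=\begin{cases}r(y)&\text{if }\ell(y)<m(k_t+2),\\-1&\text{otherwise.}\end{cases}$$
The implied reward is $f_t$ up to a constant. Since $f_t-r\in[-2,0]$, the range condition holds with $R=2$.

**The policy stays short.** Put $a=m(k_t+1)$, and consider any $y$ with $\ell(y)\ge a$. In each of the first $2^{k_t}-1$ rounds we have $k_s\le k_t-1$, so $f_s(y)=-1$. Since $t\le2(2^{k_t}-1)$, these make up at least half of the rounds $s<t$. In the other rounds, $f_s(y)\le1$.

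The step sizes are non-increasing, so $\sum_{s<t}\eta_sf_s(y)\le0$. Responses with $\ell(y)=0$ have cumulative score zero and initial mass $1/2$. Therefore
$$\pi_t(\ell\ge a)\le2\,\pi_0(\ell\ge a)\le2^{1-m}.\tag{8}$$
This gives $J(\pi_t)\le a/H+2^{1-m}$, which is at most the stated bound.

**The regressions are accurate.** The error $f_t-r$ is nonzero only when $\ell\ge a+m$. If $a+m>H$, the loss is zero. Otherwise, take a draft with $\ell<a$. If the edit keeps the draft's first zero, then $\ell$ is unchanged. If it does not, positions $a+1,\dots,a+m$ are all resampled, and they are all ones with probability $2^{-m}$.

Together with (8), this gives $\mu_t(\ell\ge a+m)\le3\cdot2^{-m}$. The squared residual is at most $4$, so
$$\mathcal L_t(\pi_{t+1})\le4\big(2\cdot2^{-m}+3\cdot2^{-m}\big)=20\cdot2^{-m}.\qquad∎$$
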